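\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}

\title{\bf J\o rgensen sets of Riesz exponential families\\ on homogeneous cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small\textbf{Abstract.} We study, up to dilation, the set $\Lambda$ of real convolution powers of a Riesz exponential family on a homogeneous cone. We prove three constraints that hold on every such cone, and we construct cones showing that each is sharp. If $a,b\in\Lambda$, then $\Lambda$ contains every $u\ge a+b$ in the closed group generated by $a$ and $b$; apart from the multiples of $a$ and of $b$, no other power is forced. Pairwise incommensurable positive numbers $t_1,\dots,t_p<\tau$ can lie in a set $\Lambda$ with continuous part $[\tau,\infty)$ if and only if $\sum(1-t_i/\tau)<1$. Every set of integers in $[2\tau/3,\tau)$ can be the discrete part of such a set, and the constant $2/3$ cannot be lowered. We deduce that the number of sets $S\subset\{1,\dots,n-1\}$ for which $S\cup[n,\infty)$ occurs is $2^{n/3+o(n)}$.}

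\medskip
\noindent Key words: Homogeneous cone; Riesz measure; Gindikin set; exponential family; J\o rgensen set; numerical semigroup.

\section{Introduction}

The J\o rgensen set of the natural exponential family generated by a measure $\mu$ is the set of $t>0$ for which the power $L_\mu^t$ of its Laplace transform is again the Laplace transform of a positive measure (see Casalis and Letac (1994)). It is closed under addition. For a Wishart family on real symmetric matrices of order $r\ge2$ it is, after a dilation,
$$\{1,2,\dots,r-2\}\cup[r-1,\infty).$$
Hassairi and Lajmi (2001) obtained the Riesz families on symmetric cones by replacing the determinant with a generalized power. Boutouria and Hassairi (2009) considered the corresponding families on an arbitrary homogeneous cone. These are generated by the Riesz measures $R_\chi$, where the multiplier $\chi$ runs over the Gindikin set $\Xi$. The set $\Xi$ is described in Gindikin (1975) and Ishi (2000). Ishi and Ko\l odziejek (2016) determined when $R_\chi$ generates an exponential family, and Graczyk, Ishi and Ko\l odziejek (2018) computed the variance function. The last paper also reports errors in Boutouria and Hassairi (2009), and we use the description of $\Xi$ only in Ishi's form.

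On a given cone, this description decides whether a given power exists. It also shows that a J\o rgensen set consists of a half-line and finitely many points. It does not tell us which sets occur when the cone varies, because the dimensions that enter the definition of $\Xi$ cannot be chosen freely. For the related sets of completely monotone powers of polynomials, Scott and Sokal (2014) treat determinants and quadratic forms, and Wei (2026) gives general bounds in terms of the dimension and the degree. To our knowledge, the arithmetic of the J\o rgensen sets of general Riesz families has not been studied.

Our aim is to find how much of the regularity of the Wishart set survives on homogeneous cones. We first give the exact condition under which pairwise incommensurable numbers can lie below the half-line. We then determine all the powers whose existence follows from that of two given powers. For instance, the powers $3$ and $7$ force the power $11$, whereas $3$ and $5$ do not force $7$. Next we show that any set of integers in $[2\tau/3,\tau)$ can be the discrete part when the half-line is $[\tau,\infty)$. In the opposite direction, sufficiently many integer powers at bounded distance from a large number $a$ force all multiples of their greatest common divisor beyond $(3/2+\varepsilon)a$. This yields the exponential growth rate of the number of sets with integer data. The results are stated up to dilation and do not involve the rank or the dimension of the cone. They do not amount to a list of all J\o rgensen sets of Riesz families.

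The examples use the inductive construction of homogeneous cones due to Rothaus (1966), written in matrix form. The constraints come from the simple modules of the associative algebras generated by a matrix realization. Related inductive descriptions, for relatively invariant polynomials and quadratic maps, appear in Nakashima (2014) and Graczyk and Ishi (2014).

\section{Homogeneous cones and Riesz measures}

We recall here the matrix form of a homogeneous cone and the description of $\Xi$. We write $\N=\{1,2,\dots\}$, and $A^*$ for the transpose of $A$.

Let $\nu_1,\dots,\nu_r\in\N$. For $k<l$, let $V_{lk}$ be a linear space of real $\nu_l\times\nu_k$ matrices, and assume that
\begin{itemize}
\item[(V1)] $AB\in V_{li}$ for $A\in V_{lk}$, $B\in V_{ki}$ and $i<k<l$;
\item[(V2)] $AB^*\in V_{lk}$ for $A\in V_{li}$, $B\in V_{ki}$ and $i<k<l$;
\item[(V3)] $AA^*\in\R I_{\nu_l}$ for $A\in V_{lk}$ and $k<l$.
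\end{itemize}
Let $\mathcal Z$ be the space of symmetric block matrices with scalar diagonal blocks and with block $(l,k)$ in $V_{lk}$ for $k<l$. Its positive definite elements form a homogeneous cone $\mathcal P$, and every homogeneous cone is linearly isomorphic to one of this form (Ishi (2006)). Put $n_{lk}=\dim V_{lk}$ and $n_{l\cdot}=\sum_{k<l}n_{lk}$.

For $\theta$ in the dual cone there is a unique lower triangular block matrix $T$, with blocks $T_{lk}\in V_{lk}$ and $T_{kk}=t_{kk}I$, $t_{kk}>0$, such that $\langle\theta,X\rangle=\operatorname{tr}(TXT^*)$ on $\mathcal Z$. For a multiplier $\chi=(\lambda_1,\dots,\lambda_r)$, set $\Delta_\chi(\theta^{-1})=\prod_k t_{kk}^{-2\lambda_k}$.

\begin{theorem}[Gindikin (1975), Ishi (2000)]\label{gindikin}
The function $\Delta_\chi(\theta^{-1})$ is the Laplace transform of a positive measure $R_\chi$ if and only if there is $\psi\in\{0,1\}^r$ such that, for every $k$,
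$$2\lambda_k>\sum_{i<k}n_{ki}\psi_i\ \text{ if }\psi_k=1,\qquad 2\lambda_k=\sum_{i<k}n_{ki}\psi_i\ \text{ if }\psi_k=0 .$$
\end{theorem}

The set of these $\chi$ is $\Xi$. For $\chi\in\Xi$, the measure $R_\chi$ generates a natural exponential family if and only if all $\lambda_k>0$ (Ishi and Ko\l odziejek (2016), Theorem 3.4).

\begin{definition}
A \emph{model} is a system $(V_{lk})$ together with a multiplier $\chi$ whose entries are positive. We put $s_k=2\lambda_k$ and $\Lambda=\{t>0;\ t\chi\in\Xi\}$. A set is \emph{realizable} if it is the set $\Lambda$ of some model.
\end{definition}

If $t_0\in\Lambda$, the J\o rgensen set of $R_{t_0\chi}$ is $\Lambda/t_0$. The realizable sets are therefore exactly the dilates of the J\o rgensen sets of Riesz families. In particular they are closed under addition.

For a given model and every $t>0$, define recursively
$$L_k(t)=\sum_{i<k}n_{ki}\psi_i(t),\qquad \psi_k(t)=\begin{cases}1&\text{if }L_k(t)<s_kt,\\0&\text{otherwise.}\end{cases}$$
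Theorem \ref{gindikin} becomes
\begin{equation}\label{crit}
t\in\Lambda\iff L_k(t)\le s_kt\ \text{ for all }k.
\end{equation}
We call $\tau=\max_k n_{k\cdot}/s_k$ the \emph{threshold} of the model. Every positive $t\ge\tau$ is in $\Lambda$, and all $\psi_k(t)$ equal $1$ when $t>\tau$. If $t\in\Lambda$ and $t<\tau$, some $\psi_k(t)$ vanishes, and the first such $k$ gives $t=n_{k\cdot}/s_k$. Hence $\Lambda\cap(0,\tau)$ is finite, and $\Lambda$ determines $\tau$.

\section{Construction and decomposition of models}

\subsection{Operations on models}

We attach to a model the function $\rho(t)=\sum_k\nu_k\psi_k(t)$ and the \emph{size} $\rho_\infty=\sum_k\nu_k$. The \emph{half-line} is a model with $r=\nu_1=1$. It has $\tau=0$ and $\rho\equiv\rho_\infty=1$. We use four operations.

\smallskip
\emph{Sum.} Place two models in block diagonal position. The sets $\Lambda$ are intersected, the functions $\rho$ and the sizes are added, and the larger threshold is kept. Thus a finite intersection of realizable sets is realizable.

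\smallskip
\emph{Amplification by $m\in\N$.} Replace $V_{lk}$ with $V_{lk}\otimes I_m$. This multiplies $\rho$ and $\rho_\infty$ by $m$ and does not change $\Lambda$.

\smallskip
\emph{Bordering with parameter $s>0$.} Add an index $r+1$ with $\nu_{r+1}=1$ and $s_{r+1}=s$, and let $V_{r+1,k}$ consist of all rows of length $\nu_k$. Conditions (V1)--(V3) are clear, and $L_{r+1}=\rho$. A point $t\in\Lambda$ is kept if and only if $\rho(t)\le st$. The value $\rho(t)$ increases by $1$ if $\rho(t)<st$ and is unchanged otherwise. The size increases by $1$, and the new threshold is $\max(\tau,\rho_\infty/s)$.

\smallskip
\emph{Weighted bordering.} Take two models, with functions $\rho'$ and $\rho''$, weights $m',m''\in\N$ and a parameter $s>0$. Let $m=\max(m',m'')$ and $q=2^m$. On the exterior algebra of $\R^m$, the sum of the exterior and interior products by a vector $v$ is a symmetric operator with square $|v|^2I_q$. So there are spaces $\mathcal H'$, $\mathcal H''$ of $q\times q$ matrices, of dimensions $m'$, $m''$, whose elements satisfy $hh^*\in\R I_q$.

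Amplify the sum of the two models by $q$, and add a last index $l$ with $\nu_l=q$ and $s_l=s$. If $k$ is an index of the first model, with original block size $\nu_k$, put $V_{lk}=\R^{1\times\nu_k}\otimes\mathcal H'$. Use $\mathcal H''$ in the same way for the second model. Conditions (V1) and (V2) follow from $(x\otimes h)(B\otimes I_q)=xB\otimes h$. Condition (V3) holds because $A=(h_1,\dots,h_{\nu_k})$ gives $AA^*=\sum h_ih_i^*$. The new model satisfies
\begin{equation}\label{weighted}
\begin{aligned}
L_l&=m'\rho'+m''\rho'', & n_{l\cdot}&=m'\rho'_\infty+m''\rho''_\infty,\\
\rho&=q(\rho'+\rho''+\psi_l),\qquad & \rho_\infty&=q(\rho'_\infty+\rho''_\infty+1).
\end{aligned}
\end{equation}

Now let $u>0$ and let $F\subset(0,u)$ be finite. A model is \emph{adapted} to $(F,u)$ if $F\subset\Lambda$ and $\tau<u$. For such a model we put
$$\delta(t)=\rho_\infty t/u-\rho(t),\qquad t\in F.$$

\begin{lemma}\label{remove}
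Suppose that a model adapted to $(F,u)$ has $\delta\ge0$ on $F$.

i) There is a model with threshold $u$ and with $F\subset\Lambda$.

ii) Suppose also that $\delta$ has no zero in $F$, or that it has a single zero $a$ and $u\notin a\N$. Then, for every $u'>u$, some realizable set contains $F\cup[u',\infty)$ but not $u$.
\end{lemma}

\begin{proof}
i) Border with parameter $\rho_\infty/u$.

ii) If $\delta>0$ on $F$, border with parameter $\rho_\infty/u''$, where $u''\in(u,u']$ is close enough to $u$ for $F$ to be kept. The new threshold is $u''$. The point $u$ is lost, because $\rho(u)=\rho_\infty$ in an adapted model.

Suppose that $\delta$ has the single zero $a$, and let $n=\lfloor u/a\rfloor<u/a$. Amplify so that $\delta>n+1$ on $F\setminus\{a\}$, call the size $\nu$, and put $s=\nu/u+1/a$. Add a half-line and border $n$ times with parameter $s$. During these borderings $\rho(a)=sa$, while $\rho(t)<st$ at the other points of $F$. Before each bordering the size is at most $\nu+n<su$, so the model stays adapted. The final size is $\nu+n+1>su$. Hence $\delta(t)>st-\rho(t)\ge0$ on $F$, and the first case applies.
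\end{proof}

For $F\ne\emptyset$ we define the \emph{greedy sequence} of $(F,u)$. Start from the half-line. As long as $s=\max_{t\in F}\rho(t)/t$ exceeds $\rho_\infty/u$, border with this parameter $s$. All the models obtained are adapted. At each step, $\rho$ is unchanged at the points of $F$ where the maximum is attained, and it increases by $1$ at the other points of $F$. If the sequence stops, its last model has $\delta\ge0$.

\begin{remark}
If $\tau>0$, bordering with a sufficiently large parameter does not change $\Lambda$. In all the examples below we may therefore require the order, defined by $k\prec l$ when $V_{lk}\ne\{0\}$, to have a greatest element.
\end{remark}

\subsection{Simple modules}

Fix an arbitrary model. Let $P_i\in\mathcal Z$ be the projection on the $i$th block. Let $\mathcal Z_k$ consist of the elements of $\mathcal Z$ supported in the first $k$ block rows and columns, and let $\mathcal B_k$ be the real algebra they generate under the ordinary matrix product, with $\mathcal B_0=\{0\}$. This algebra has unit $P_1+\dots+P_k$. It is closed under transposition, hence semisimple. All modules will be finite-dimensional unital right modules.

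For a $\mathcal B_k$-module $U$, define the function
$$[U](t)=\sum_{i\le k}\psi_i(t)\dim UP_i .$$
If $U$ is simple, $\operatorname{End}(U)$ is a real division algebra, of dimension $d_U\in\{1,2,4\}$. It acts on each $UP_i$, so $d_U$ divides $\dim UP_i$ and all the values of $[U]$.

Let $E_k=\bigoplus_{i<k}V_{ki}$, placed in the $k$th block row. By (V1) and (V2), it is a $\mathcal B_{k-1}$-module. Let $\mathcal W_k$ be the set of isomorphism classes of its simple submodules, and let $m_W\ge1$ be their multiplicities. Then
\begin{equation}\label{load}
L_k=[E_k]=\sum_{W\in\mathcal W_k}m_W[W].
\end{equation}

\begin{lemma}\label{module}
Let $U$ be a simple $\mathcal B_k$-module and $q=\dim UP_k$. If $q=0$, then $U$ is a simple $\mathcal B_{k-1}$-module, with the same $[U]$ and $d_U$. If $q>0$, then
$$[U]=q\psi_k+\sum_{W\in\mathcal W_k}m'_W[W],$$
where the integers $m'_W$ satisfy $m'_W\ge m_W$, $\ m'_Wd_W\ge q$ and $\ d_U\mid m'_Wd_W$.
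\end{lemma}

\begin{proof}
The algebra $\mathcal B_k$ is generated by $\mathcal B_{k-1}$, $P_k$, $E_k=P_kE_k$ and $E_k^*=E_k^*P_k$. If $q=0$, the last three act as zero, which gives the first assertion.

Suppose that $q>0$, and let $U'$ be the span of the elements $yA$ with $y\in UP_k$ and $A\in E_k$. The space $UP_k\oplus U'$ is stable under the generators, so it equals $U$. Hence $[U]=q\psi_k+[U']$. For $y\in UP_k$, the map $f_y:A\mapsto yA$ is a homomorphism of $\mathcal B_{k-1}$-modules from $E_k$ to $U'$. The images of these maps span $U'$, so every simple submodule of $U'$ belongs to $\mathcal W_k$. Let $m'_W$ be the multiplicities in $U'$.

By (V3), $AA^*$ is a positive multiple of $P_k$ for every nonzero $A\in E_k$. Thus $f_y$ is injective for $y\ne0$, and $m'_W\ge m_W$. Restricting $f_y$ to a fixed copy of $W$ in $E_k$ gives an injective linear map $UP_k\to\operatorname{Hom}(W,U')$. The last space has dimension $m'_Wd_W$, which is therefore at least $q$. It is also a vector space over $\operatorname{End}(U)$, so $d_U$ divides its dimension.
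\end{proof}

\section{J\o rgensen sets of Riesz exponential families}

\subsection{Incommensurable powers}

Two positive numbers are incommensurable if their ratio is irrational.

\begin{theorem}\label{incomm}
Let $\tau>0$, and let $t_1,\dots,t_p\in(0,\tau)$, $p\ge0$, be pairwise incommensurable. The following are equivalent.

i) Some model with threshold $\tau$ has $t_1,\dots,t_p\in\Lambda$.

ii) $\sum_{l=1}^p(1-t_l/\tau)<1$.

iii) The set $t_1\N\cup\dots\cup t_p\N\cup[\tau,\infty)$ is realizable.
\end{theorem}

\begin{proof}
It is clear that iii) implies i).

i) $\Rightarrow$ ii). Choose $k$ with $n_{k\cdot}=s_k\tau$, and let $j$ be the least index with $V_{kj}\ne\{0\}$. If $A\in V_{kj}$ and $B\in V_{ji}$ were both nonzero, then (V1) and (V3) would give $0\ne AB\in V_{ki}$, against the choice of $j$. Hence $L_j=0$ and $\psi_j\equiv1$.

For any index $i$, the equality $\psi_i(t_l)=0$ implies that $s_it_l=L_i(t_l)$ is an integer. It therefore holds for at most one $l$. By (\ref{crit}),
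$$n_{k\cdot}\sum_l(1-t_l/\tau)\le\sum_l\bigl(n_{k\cdot}-L_k(t_l)\bigr)=\sum_{i<k}n_{ki}\sum_l\bigl(1-\psi_i(t_l)\bigr)\le n_{k\cdot}-n_{kj}<n_{k\cdot}.$$

ii) $\Rightarrow$ iii). Let $0<u\le\tau$ and $F=\{t_l;\ t_l<u\}$. We first find an adapted model with $\delta\ge0$. If $F$ is empty, take the half-line. Otherwise follow the greedy sequence, and put $e(t)=\rho_\infty-\rho(t)$. By incommensurability, the maximum of $\rho(t)/t$ is always attained at a single point. Hence $\sum_Fe(t)=\rho_\infty-1$. Just before $e(t)$ increases, we have $e(t)<\rho_\infty(1-t/u)$. It follows that, at every stage,
$$\rho_\infty-1\le\rho_\infty\sum_{t\in F}(1-t/u)+|F|.$$
The sum is less than $1$ by ii), so the sequence stops. Moreover $\delta$ has at most one zero, since $\delta(t)=0$ makes $t/u$ rational.

For $u=\tau$, Lemma \ref{remove} i) gives a realizable set $\Lambda_0$ with threshold $\tau$ that contains all the $t_l$. It contains the set in iii) and finitely many other points $u<\tau$. For each of these, apply Lemma \ref{remove} ii) with $u'$ close to $u$. We get a realizable set that omits $u$ and contains $[\tau,\infty)$ and all the $t_l$, hence also their multiples. Intersecting these sets with $\Lambda_0$ proves iii).
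\end{proof}

In particular, the cases $p=0$ and $p=1$ show that $\N\cup[\tau,\infty)$ is realizable for every $\tau>0$.

\begin{example}
A J\o rgensen set of a Riesz family that contains $1$, $\sqrt2$ and $\sqrt3$ has threshold less than $\tau_0=(1+\sqrt2+\sqrt3)/2$. For every $\tau\in(2,\tau_0)$, the set $\{1,\sqrt2,\sqrt3,2\}\cup[\tau,\infty)$ occurs.
\end{example}

\subsection{Powers forced by two given powers}

For $a,b>0$, let $G$ be the closure of $a\Z+b\Z$ in $\R$, and put
$$\Lambda(a,b)=a\N\cup b\N\cup\bigl(G\cap[a+b,\infty)\bigr).$$

\begin{theorem}\label{two}
The intersection of all realizable sets containing $a$ and $b$ is $\Lambda(a,b)$. If $a/b$ is rational, then $\Lambda(a,b)\cup[\tau,\infty)$ is realizable for every $\tau>0$.
\end{theorem}

The main step is the following proposition.

\begin{prop}\label{forced}
If a realizable set contains two coprime integers $a$ and $b$, it contains every integer $u\ge a+b$.
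\end{prop}

\begin{proof}
Fix a model with $a,b\in\Lambda$, and identify a function with the triple $(x,y,z)$ of its values at $a,b,u$. For $x,y\ge0$, put
$$f(x,y)=x+y+(u-a-b)\min(x/a,\,y/b).$$
This function is nondecreasing and superadditive, with $f(x,y)\ge x+y$ and $f(sa,sb)=su$. Call a triple of nonnegative integers \emph{exact} if it is an integer multiple of $(a,b,u)$, and \emph{deficient} if $z+1\le f(x,y)$. The set $\mathcal C$ of exact or deficient triples is closed under addition, and $z\le f(x,y)$ on $\mathcal C$.

We prove by induction on $k$ that $[U]/d_U\in\mathcal C$ for every simple $\mathcal B_k$-module $U$. By Lemma \ref{module}, we may suppose that $q>0$. Then $[U]/d_U$ is the sum of $q/d_U$ copies of
$$(x,y,z)=\psi_k+\sum_{W\in\mathcal W_k}[W]/d_W$$
and of some triples $[W]/d_W$. It is enough to show that $(x,y,z)\in\mathcal C$.

Let $e$ be the number of $W\in\mathcal W_k$ for which $[W]/d_W$ is deficient. Superadditivity gives
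$$f(x,y)\ge z-1+e+\psi_k(a)+\psi_k(b).$$
So $(x,y,z)$ is deficient unless $e+\psi_k(a)+\psi_k(b)\le1$, which leaves two cases.

If $e=0$, then $L_k$ is exact by (\ref{load}). Thus $\psi_k$ has the same value at $a,b,u$. This value must be $0$, and $(x,y,z)$ is exact.

If $e=1$, then $\psi_k(a)=\psi_k(b)=0$, so $(L_k(a),L_k(b))=s_k(a,b)$. By (\ref{load}), the first two coordinates of the only deficient term are proportional to $(a,b)$. Hence $(x,y)=N(a,b)$, where $N$ is an integer because $a$ and $b$ are coprime. The displayed inequality reads $z\le Nu$. As $z$ is an integer, the triple is exact or deficient.

This completes the induction. By (\ref{load}), every $L_k$ is in $\mathcal C$. Therefore $L_k(u)\le f(s_ka,s_kb)=s_ku$, and $u\in\Lambda$ by (\ref{crit}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Suppose first that $a/b$ is irrational, so that $G=\R$. By Theorem \ref{incomm}, a model with $a,b\in\Lambda$ has $\tau<a+b$, hence $\Lambda\supset\Lambda(a,b)$. A positive $u\notin\Lambda(a,b)$ is omitted by $a\N\cup b\N\cup[\tau,\infty)$ when $\max(a,b,u)<\tau<a+b$, and this set is realizable.

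In the rational case we may assume, after a dilation, that $a\le b$ are coprime integers. By Proposition \ref{forced}, only the last assertion remains to be proved. Start from $\N\cup[\tau,\infty)$. We must remove the integers $u<\min(\tau,a+b)$ outside $a\N\cup b\N$. If there is such a $u$, then $2\le a<b$. It suffices to verify the hypothesis of Lemma \ref{remove} ii) for $F=\{a,b\}\cap(0,u)$, to take $u'=\min(u+1,\tau)$, and to intersect the resulting sets. If $|F|\le1$, this hypothesis was verified in the proof of Theorem \ref{incomm}.

Let then $b<u<a+b$. Follow the greedy sequence, and write $(x,y)=(\rho(a),\rho(b))$. It starts at $(1,1)$. At every integer point of $[1,a]\times[1,b]$ other than $(a,b)$, the ratios $x/a$ and $y/b$ differ, and the coordinate with the smaller ratio increases by $1$. The sequence thus stays in this box, with $\rho_\infty=x+y-1$. Since $a+b-1\ge u$, it stops at $(a,b)$ at the latest. Its last model has $\delta\ge0$, and we are done unless $\delta(a)=\delta(b)=0$. In that case it has stopped at $(a,b)$, and $u=a+b-1$.

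Here we need a weighted bordering. Since $(b-1)/b>(a-1)/a$, the sequence passes through $(a,b-1)$. Take this as the first model. As the second, take the last model with $x=a-1$, say $(a-1,y)$. Then $(a-1)/a<y/b\le1$. Choose
$$m'=ay-b(a-1)\ge1,\qquad m''=a,\qquad s=m'+a-1 .$$
By (\ref{weighted}), the new index $l$ has $L_l(a)=sa$, $L_l(b)=sb$ and $n_{l\cdot}=su-1$. The new model is therefore adapted, and
$$\rho(a)=q(2a-1),\qquad\rho(b)=q(b+y-1),\qquad\rho_\infty=q(u+a+y-2).$$
This gives $u\delta(a)=q(m'-1)\ge0$ and $u\delta(b)=q(a-1)(b-y+1)>0$. So Lemma \ref{remove} ii) applies.
\end{proof}

\begin{example}
The set $\{3,5,6\}\cup[8,\infty)$ is realizable. The set $\{3,6,7,9,10\}\cup[12,\infty)$ is closed under addition, but it is not realizable, since it omits $11$.
\end{example}

\subsection{Integer powers and the constant $3/2$}

\begin{theorem}\label{window}
i) For every $\tau>0$ and every $S\subset\N\cap[2\tau/3,\tau)$, the set $S\cup[\tau,\infty)$ is realizable.

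ii) For every $\varepsilon>0$ there is an integer $p_0\ge3$ such that, for every $R\in\N$, there is an integer $a_0$ with the following property. Suppose that a realizable set contains a set $F$ of at least $p_0$ integers, with $a=\min F\ge a_0$ and $\max F\le a+R$. Then it contains every multiple $u$ of $\gcd F$ with $u\ge(3/2+\varepsilon)a$.
\end{theorem}

Part ii) shows that $2/3$ cannot be replaced in i) by any positive $\kappa<2/3$. Indeed, for a large integer $\tau$, sufficiently many consecutive integers starting at $\lceil\kappa\tau\rceil$ force $\tau-1$, and the number needed does not depend on $\tau$.

\begin{proof}[Proof of i)]
We remove from $\N\cup[\tau,\infty)$ each integer $u<\tau$ outside $S$. Put $F=S\cap(0,u)$, which is contained in $[2u/3,u)$. By Lemma \ref{remove} ii) with $u'=\min(u+1,\tau)$, it is enough to find an adapted model with $\delta>0$ on $F$.

Bordering the half-line $u-1$ times with parameter $1$ gives an adapted model with $\rho_\infty=u$ and $\delta=0$ on $F$. We make $\delta$ positive at the points of $F$ in increasing order. Let $a\in F$. Suppose that an adapted model has $\delta(t)>0$ for $t<a$, $\delta(t)=0$ for $t\ge a$, and size divisible by $u$. Amplify so that $\delta(t)>2u+2$ for $t<a$, and write the size as $Nu$.

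Add a half-line and border with parameter $N+1/a$. The model remains adapted. It now has $\rho(a)=Na+1$, $\rho(t)=Nt+2$ for $t>a$ in $F$, and $\rho_\infty=Nu+2$. Amplify by $b=a+1$ and put $s=Nb+2$. Then $su-\rho_\infty=2(u-b)$, and on $F$ the integer $st-\rho(t)$ is
$$\text{greater than }2u\ \text{ if }t<a,\qquad a-1\ \text{ if }t=a,\qquad 2(t-b)\ \text{ if }t>a.$$
Border $2(u-b)$ times with parameter $s$. Each step lowers by $1$ those of these integers that are positive, and keeps the model adapted. At the end $\rho_\infty=su$, so $\delta(t)=st-\rho(t)$. This is positive for $t<a$ and zero for $t>a$. Finally $\delta(a)=a-1-2(u-b)=3a+1-2u>0$.
\end{proof}

The proof of ii) needs some notation and a proposition. Put $H=\lceil24/\varepsilon\rceil$, and choose $p_0\ge H+2$ with $(\frac12+\varepsilon)(1-H/p_0)>\frac12+\frac\varepsilon2$. Since $\gcd F\le R$, a dilation reduces ii) to the case $\gcd F=1$, at the cost of multiplying $a_0$ by $R$.

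Fix a model with $F\subset\Lambda$ and an integer $u\ge(3/2+\varepsilon)a$. Write $F=\{t_1<\dots<t_p\}$ and $c=t_p$, and put $D=R!$ and $v=u-80D$. If $a$ is large enough in terms of $\varepsilon$ and $R$, then
\begin{equation}\label{sizes}
40D\le c\le\frac98a,\qquad\frac{v-c}{c}\Bigl(1-\frac Hp\Bigr)\ge\frac12+\frac{12}H .
\end{equation}
In particular $v\ge3c/2$.

For a function $x$ on $F\cup\{u\}$ with nonnegative integer values, put
$$\bar x=\frac{\sum_Fx(t)}{\sum_Ft},\qquad B_y(x)=80Dy-4\Bigl\lceil\max_{t\in F}\bigl(yt-x(t)\bigr)^+\Bigr\rceil,\qquad B(x)=\max_{y\in D^{-1}\Z}B_y(x).$$
If $x(t)\le st$ on $F$, then $c\ge40D$ gives
\begin{equation}\label{By}
B_y(x)\le80D\,(s-|y-s|).
\end{equation}
Hence the maximum exists. Also $B(x)\ge B_0(x)=0$, and $B_{y+y'}(x+x')\ge B_y(x)+B_{y'}(x')$. Define
$$\Phi(x)=v\bar x+B(x)-x(u),\qquad\Phi_t(x)=\Phi(x)+x(t)-t\bar x\quad(t\in F).$$
These functionals are superadditive, and $\Phi$ is the arithmetic mean of the $\Phi_t$. By (\ref{By}),
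\begin{equation}\label{goal}
x(t)\le st\text{ on }F\quad\Longrightarrow\quad x(u)\le su-\Phi(x).
\end{equation}

Call $x$ \emph{large} if $\Phi(x)\ge12$ and $\Phi_t(x)\ge8$ for all $t\in F$. Call $x$ \emph{regular} if $x(t)=Nt+\xi(t)$ on $F\cup\{u\}$ with $N\in\Z$, and if the numbers $\ell=\xi(c)$ and $\gamma=\ell-\xi(u)$ satisfy
\begin{itemize}
\item[(R1)] $\xi\ge0$ on $F$, and $\xi(t_i)=\ell$ for $i>\min(\ell,H)$;
\item[(R2)] $\gamma\ge0$, and $g(t):=2\xi(t)-\ell+2\gamma\ge0$ for all $t\in F$.
\end{itemize}
The decomposition is unique, because $\xi(t_{p-1})=\xi(t_p)$. A sum of regular functions is regular, and $N,\xi,\ell,\gamma,g$ are additive.

For a regular $x$ we have $B(x)\ge B_N(x)=80DN$ and $\xi(t)-\xi(u)=(g(t)-\ell)/2$. We also have $\bar\xi\ge(1-H/p)\ell/c$. So (\ref{sizes}) gives
\begin{equation}\label{gain}
\Phi_t(x)\ge\xi(t)-\xi(u)+(v-t)\bar\xi\ge12\,\ell/H .
\end{equation}
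Thus a regular function with $\ell\ge H$ is large. Moreover, adding a large or regular function to a large one gives a large function.

\begin{prop}\label{dichotomy}
For every $k$ and every simple $\mathcal B_k$-module $U$, either $[U]$ is large, or it is regular and satisfies $\gamma\ge2$ or $d_U\mid N$.
\end{prop}

\begin{proof}
We use induction on $k$ and the notation of Lemma \ref{module}, where we may assume $q>0$. Write $s,L,\psi$ for $s_k,L_k,\psi_k$, and let $W$ run over $\mathcal W_k$. On $F$ we have $\sigma(t)=st-L(t)\ge0$. Let $Z\subset F$ be the zero set of $\sigma$. Then $\psi=0$ on $Z$ and $\psi=1$ on $F\setminus Z$. The definitions give
\begin{equation}\label{step}
\Phi(q\psi)\ge q(v\bar\psi-1)\ge-q,\qquad\Phi_t(q\psi)\ge q(\psi(t)-1).
\end{equation}

\smallskip
\emph{Case 1: some $[W]$ is large and has $m'_W\ge2$.} Since $q\le4m'_W$, superadditivity gives $\Phi([U])\ge8m'_W$ and $\Phi_t([U])\ge4m'_W$. Hence $[U]$ is large.

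\smallskip
\emph{Case 2: some $[W]$ is large and has $m'_W=1$.} Then $q\le4$, and $L$ is large by (\ref{load}). Put $x=L+q\psi$. Since $[U]=x+\sum(m'_W-m_W)[W]$, it suffices to show that $x$ is large, or regular with $\gamma\ge2$.

If $Z=F$, then $s$ is an integer, because $\gcd F=1$. We have $x(t)=st$ on $F$, and $x(u)\le su-12+4$ by (\ref{goal}) applied to $L$. So $x$ is regular, with $\ell=0$ and $\gamma\ge8$.

Suppose that $Z\ne F$. For $t\in Z$ we have $L(t)=st\ge t\bar L$, so $\Phi_t(L)\ge\Phi(L)\ge12$. Together with (\ref{step}), this gives $\Phi_t(x)\ge8$ for every $t\in F$. It remains to prove that $\Phi(x)\ge12$. If $|Z|\le p/3$, then $v\bar\psi\ge2v/(3c)\ge1$, and (\ref{step}) suffices.

If $|Z|>p/3$, then $Z$ contains two integers at distance at most $R$, so $s\in D^{-1}\Z$. Let $\sigma^*=\sigma(t^*)>0$ be the maximum of $\sigma$. There are two possibilities.
\begin{itemize}
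\item If $\sigma^*\le20$, then $B_s(L)\ge80Ds-80$, and (\ref{By}) shows that $B(L)=B_s(L)$. Passing from $L$ to $x$ replaces $\sigma^*$ by $(\sigma^*-q)^+$ in $B_s$. Hence $B(x)\ge B(L)+4$, and $\Phi(x)\ge\Phi(L)+4-q\ge12$.
\item If $\sigma^*>20$, put $h=\sigma^*-q>16$. The function $st-x(t)$ vanishes on $Z$, is at most $h$ on $F$, and equals $h$ at $t^*$. Thus $s-\bar x\le2h/(3a)$, and
$$\Phi(x)=\Phi_{t^*}(x)+h-t^*(s-\bar x)\ge8+h\Bigl(1-\frac{2c}{3a}\Bigr)\ge8+\frac h4\ge12 .$$
\end{itemize}

\emph{Case 3: no $[W]$ is large.} Then all the $[W]$ are regular, and so is $L$. We mark their data with the subscripts $W$ and $L$. By (\ref{gain}), every $\ell_W$ is less than $H$. Write $[U](t)=Nt+\xi(t)$, with
$$N=\sum m'_WN_W,\qquad\xi=q\psi+\sum m'_W\xi_W .$$
Put $s'=s-N_L$. Then $\xi_L(t)\le s't$ on $F$, with equality exactly on $Z$.

Suppose first that $Z=F$. Since $\xi_L(t_{p-1})=\xi_L(t_p)$, we get $s'=0$. So every $\xi_W$ vanishes on $F$, and so does $\xi$. As $\gcd F=1$, it follows that $d_U\mid N$ and $d_W\mid N_W$, and hence $d_W\mid\gamma_W$. We only need to check that $\gamma=\sum m'_W\gamma_W-q\psi(u)\ge0$. If $\psi(u)=1$, then $L(u)<su$, which means that $\gamma_L>0$. Some $\gamma_W$ is then at least $d_W$, and $m'_W\gamma_W\ge q$.

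Suppose now that $Z\ne F$, so that $s'>0$. Let $j\le H-1$ be the largest $\ell_W$, with $j=0$ if $\mathcal W_k$ is empty. For $i>j+1$,
$$\xi_L(t_i)=\xi_L(t_{j+1})\le s't_{j+1}<s't_i ,$$
and therefore $\psi(t_i)=1$. In particular $\psi(c)=1$, so $\ell=q+\sum m'_W\ell_W\ge j+1$. This proves (R1). We also have
$$\gamma\ge\sum m'_W\gamma_W,\qquad g(t)\ge q(2\psi(t)-1)+\sum m'_Wg_W(t).$$
For (R2), only the points $t\in Z$ remain. At such a point, $2\xi_L(t)=2s't>s'c\ge\ell_L$. Hence $2\xi_W(t)>\ell_W$ for some $W$. We apply the induction hypothesis to this $W$. If $\gamma_W\ge2$, then $g_W(t)>4\ge d_W$. If $d_W\mid N_W$, then $g_W(t)$ is a positive multiple of $d_W$. In both cases $m'_Wg_W(t)\ge q$, so $g(t)\ge0$.

Thus $[U]$ is regular. If some $\gamma_W\ge2$, then $\gamma\ge2$. Otherwise $d_W\mid N_W$ for all $W$, and then $d_U\mid N$, because $d_U\mid m'_Wd_W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{window} ii)]
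By (\ref{load}), (\ref{gain}) and Proposition \ref{dichotomy}, we have $\Phi(L_k)\ge0$ for every $k$. Since $L_k(t)\le s_kt$ on $F$, (\ref{goal}) gives $L_k(u)\le s_ku$. Hence $u\in\Lambda$ by (\ref{crit}).
\end{proof}

\subsection{The number of J\o rgensen sets}

Let $J(n)$ be the number of sets $S\subset\{1,\dots,n-1\}$ for which $S\cup[n,\infty)$ is realizable. Closure under addition alone allows at least $2^{\lfloor n/2\rfloor}$ sets, namely all those contained in $[n/2,n)$. Only an exponentially small fraction of that number is realizable.

\begin{theorem}
We have $2^{\lfloor n/3\rfloor}\le J(n)\le2^{n/3+o(n)}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{window} i). For the upper bound, fix $\varepsilon>0$ and take $p_0$ from Theorem \ref{window} ii). Choose $R$ so large that $1+\sum_{i<p_0}\binom Ri\le2^{\varepsilon R}$, take the corresponding $a_0$, and put $D=R!$.

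Let $\Lambda=S\cup[n,\infty)$ be realizable. Divide the integers from $a_0$ onwards into blocks of $R$ consecutive integers. Call a block dense if it contains at least $p_0$ points of $\Lambda$. For each residue class $j$ modulo $D$, let $\alpha_j$ be the least element of $S$ in this class that lies in a dense block, if there is one. The greatest common divisor of the points of $\Lambda$ in that block divides both $\alpha_j$ and $D$. It therefore divides every integer of the class $j$. By Theorem \ref{window} ii), $\Lambda$ contains all integers of this class from $(3/2+\varepsilon)\alpha_j$ onwards.

Consequently $S$ is determined by the following data:
\begin{itemize}
\item its part below $a_0$;
\item for each block meeting $[1,n)$, either the fact that it is dense or its intersection with $\Lambda$;
\item the numbers $\alpha_j$;
\item for each $j$, the part of $S$ in the class $j$ between $\alpha_j$ and $\min(n,(3/2+\varepsilon)\alpha_j)$.
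\end{itemize}
Each interval in the last item has length at most $n\,\frac{1/2+\varepsilon}{3/2+\varepsilon}\le(1/3+\varepsilon)n$. That item thus concerns at most $(1/3+\varepsilon)n+D$ integers in all. We obtain
$$J(n)\le2^{a_0}\;2^{\varepsilon(n+R)}\;n^D\;2^{(1/3+\varepsilon)n+D}.$$
Hence $\limsup n^{-1}\log_2J(n)\le1/3+2\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Boutouria, I. and Hassairi, A. (2009). Riesz exponential families on homogeneous cones. arXiv:0906.1892.
\item Casalis, M. and Letac, G. (1994). Characterization of the J\o rgensen set in generalized linear models. \emph{Test} 3, 145--162.
\item Gindikin, S. G. (1975). Invariant generalized functions in homogeneous domains. \emph{Funkcional. Anal. i Prilo\v zen.} 9(1), 56--58.
\item Graczyk, P. and Ishi, H. (2014). Riesz measures and Wishart laws associated to quadratic maps. \emph{J. Math. Soc. Japan} 66, 317--348.
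\item Graczyk, P., Ishi, H. and Ko\l odziejek, B. (2018). Wishart laws and variance function on homogeneous cones. arXiv:1802.02352.
\item Hassairi, A. and Lajmi, S. (2001). Riesz exponential families on symmetric cones. \emph{J. Theoret. Probab.} 14, 927--948.
\item Ishi, H. (2000). Positive Riesz distributions on homogeneous cones. \emph{J. Math. Soc. Japan} 52, 161--186.
\item Ishi, H. (2006). On symplectic representations of normal $j$-algebras and their application to Xu's realizations of Siegel domains. \emph{Differential Geom. Appl.} 24, 588--612.
\item Ishi, H. and Ko\l odziejek, B. (2016). Characterization of the Riesz exponential family on homogeneous cones. arXiv:1605.03896.
\item Nakashima, H. (2014). Basic relative invariants of homogeneous cones. \emph{J. Lie Theory} 24, 1013--1032.
\item Rothaus, O. S. (1966). The construction of homogeneous convex cones. \emph{Ann. of Math.} 83, 358--376.
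\item Scott, A. D. and Sokal, A. D. (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials. \emph{Acta Math.} 213, 323--392.
\item Wei, D. (2026). Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592.
\end{list}}

\end{document}
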